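# The Price of Merging: Order-Optimal Bounds for Weight Averages of Diversified Ensembles with Affine Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversified neural averaging (DNA) bounds the pruned Jensen-Shannon (PJS) risk of an ensemble by a certificate: the mean risk of the members minus their diversity. It then predicts with a single weight average, which the certificate does not cover. This paper determines, up to absolute constants, how much the best such replacement loses in the worst case, for softmax classifiers whose logits are affine in $d$ parameters. For ensembles of at most $M$ members with certificate at most $\varepsilon\le 1/2$, the best mixture of $k$ weight averages has worst-case risk of order

$$\varepsilon\left(1+\min\left\{\frac{d^2}{\log^2(2k)},\ \frac Mk,\ \frac1{k\sqrt\varepsilon}\right\}\right).$$

The lower bound holds for binary logistic classifiers, even when the data distribution is known. For sufficiently small $\varepsilon$ it holds for arbitrary parameter vectors in place of weight averages. Thus an ensemble can beat every single model by a factor of order $d^2$, and no more. Matching every ensemble within a large constant factor takes mixtures of $2^{\Theta(d)}$ models. The lower bound uses a hierarchy of sparse-recovery sketches, and the upper bound uses an extension of the centerpoint theorem.

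## 1. Introduction

Ensembles are a common defense against distribution shift, but each member must be stored and evaluated. Several methods for domain generalization (DG) therefore average the members' weights and keep one network (Cha et al., 2021; Ramé et al., 2022), or keep a few such averages (Arpit et al., 2022).

Chu et al. (2022) support this practice with a theory of ensembles under model misspecification. Their PJS loss has a convex square root. As a result, the risk of the ensemble weighted by $\rho$ is at most

$$J_{\mathcal P}(\rho)=\text{mean risk of the members}-\text{diversity of the members}.$$

They carry this certificate from a source domain $\mathcal P$ to a target domain, and bound it by a PAC-Bayes argument. These guarantees concern the average of the members' *predictions*. The DNA algorithm outputs the average of their *weights*.

This leaves two questions about how far the theory can be improved. Can the certificate be transferred to a better-chosen weight average, or to a few of them? And how much can an ensemble gain over the best single model, which is the gain that motivates the theory?

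We answer both for logits that are affine in the parameters. This setting includes a linear head on fixed features, with or without dropout. It also includes linearized networks, where averaging weights is exactly averaging logits. Classical convexity arguments give one model whose risk is $O(d^2)$ times the certificate, whereas the natural example with $d$ independent members loses only a factor of order $d$. We close this gap and find the dependence on the other parameters.

Our contributions are the following.

1. We construct ensembles of $km^2$ logistic classifiers in dimension $O(m\log 2k)$ on which every mixture of $k$ weight averages loses a factor $\Omega(m^2)$ (Thm. 3.3). In particular, with up to $d^2$ members, the best weight average has the same worst-case order as the best member.
2. We extend the centerpoint theorem (Thm. 3.4), and derive a random mixture of $k$ weight averages that loses a factor $O(1+d^2/\log^2 2k)$ in expectation on every domain, without seeing data (Thm. 3.5).
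3. We obtain the worst-case risk for all $d,M,k$ and $\varepsilon\le1/2$, with no logarithmic gap (Thm. 3.6).

These are worst-case statements about ratios of risks, and the large ratios occur at small risk. The constants are far from optimized, and we do not claim that stochastic gradient descent produces the hard ensembles. For $k>1$ the lower bound concerns averaged probabilities, as in the DNA theory. A nonlinear vote can avoid it (Prop. 4.2).

## 2. Related Work

Weight averaging is usually justified by a Taylor expansion, which compares it with the ensemble when the members are close together (Izmailov et al., 2018; Wortsman et al., 2022; Ramé et al., 2022). Recent lower bounds for merging concern distortion in terms of the distance between models (Cao et al., 2026), or the reconstruction of a reference optimization path from checkpoints (Wang et al., 2026). Our lower bound compares risks and allows the merge full information.

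A second line of work relates the risk of an ensemble to the diversity of its members (Masegosa et al., 2020; Ortega et al., 2022; Theisen et al., 2023). For confident members, $J_{\mathcal P}$ becomes a multiple of the tandem loss of Masegosa et al. That literature compares the ensemble with its own members. We compare it with every model in their convex hull, and with every model in the family.

The closest earlier results are geometric. Gilad-Bachrach et al. (2004) replace a posterior over linear classifiers by a point of large Tukey depth. Following Clarkson et al. (1996), Kamp et al. (2017) show that if a random hypothesis is bad with probability $p$, then the Radon point of $d+2$ independent copies is bad with probability at most $(d+2)^2p^2$. Either idea gives the $O(d^2)$ upper bound for $k=1$, which we do not claim as new. We know of no earlier matching lower bound for a model chosen with knowledge of the domain. For larger $k$, Maurey's sampling argument (Pisier, 1981) gives additive approximations, whose rates are known to be tight (Mirrokni et al., 2017). It yields our term $1/(k\sqrt\varepsilon)$, but no bounded ratio as $\varepsilon\to0$.

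Our proofs borrow several tools. Isolation by hashing is the unique-neighbor property of expanders (Sipser & Spielman, 1996; Berinde et al., 2008). Sketches of geometrically decreasing size appear in sparse recovery (Gilbert et al., 2012). Sampling convex constraints goes back to Clarkson (1995), with sharp bounds by Campi & Garatti (2008). We use the block form of that argument due to Bousquet et al. (2020).

## 3. Theory

We first define merges, then give the lower bound and the matching upper bound, and finally return to the DG bounds. Proofs are in Appendix A.

**Problem Formulation.** An *affine family of dimension $d$* consists of the classifiers

$$\mathbf h_\theta(x)=\operatorname{softmax}\big(\Phi(x)\theta+b(x)\big),\qquad\theta\in\mathbb R^d,$$

where $\Phi$ and $b$ are fixed measurable maps and the number of classes is arbitrary. Binary logistic classifiers are the special case that gives label $y\in\{\pm1\}$ probability $1/(1+e^{-y\langle\theta,x\rangle})$.

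A *domain* is a distribution $\mathcal P$ of examples $z=(x,y)$. We write $h^*_\theta(z)$ for the probability that $\mathbf h_\theta$ gives to the correct class. All measures on parameters are finitely supported probability measures, and the atoms of $\rho$ are called its *members*. The symbol $\asymp$ denotes equality up to absolute constant factors, and throughout

$$L=\log_2(2k).$$

### 3.1. The Certificate and Its Merges

The PJS loss of Chu et al. (2022) at correct-class probability $t$ is

$$\ell(t)=\log\frac{2}{1+t}+t\log\frac{2t}{1+t}.$$

Put $g_z(\theta)=\sqrt{\ell(h_\theta^*(z))}$. The risk of the $\rho$-ensemble is $R_{\mathcal P}(\rho)=\mathbb E_{\mathcal P}\,\ell(\mathbb E_\rho h^*_\theta)$, and $R_{\mathcal P}(\theta)$ is the risk of a single model. The certificate is

$$J_{\mathcal P}(\rho)=\mathbb E_\rho R_{\mathcal P}(\theta)-\mathbb E_{\mathcal P}\operatorname{Var}_\rho(g_z)=\mathbb E_{\mathcal P}\big[(\mathbb E_\rho g_z)^2\big].\tag{1}$$

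**Lemma 3.1** (properties of the loss)**.**

(a) *$u^2/4\le\ell(1-u)\le u^2\log2$ for $u\in[0,1]$.*

(b) *In an affine family, every set $\{\theta:g_z(\theta)\le\tau\}$ is convex.*

(c) *$R_{\mathcal P}(\rho)\le J_{\mathcal P}(\rho)\le(4\log2)\,R_{\mathcal P}(\rho)$.*

The first inequality in (c) is from Thm. 3.7 of Chu et al. The second shows that their certificate is within a constant factor of the ensemble's true risk.

**Definition 3.2** (merge)**.** A *$k$-merge* of $\rho$ is a probability measure $\mu$ with at most $k$ atoms, all in the convex hull of the members of $\rho$. The worst-case risk of the best merge is

$$\mathcal E(d,M,k,\varepsilon)=\sup\ \inf_{\mu\text{ a }k\text{-merge of }\rho}R_{\mathcal P}(\mu).$$

The supremum is over affine families of dimension at most $d$, measures $\rho$ with at most $M$ members, and domains with $J_{\mathcal P}(\rho)\le\varepsilon$.

Uniform averages, moving averages and greedy soups are 1-merges. Averaging the predicted probabilities of $k$ of them gives a $k$-merge. The infimum lets the merge depend on $\mathcal P$.

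### 3.2. Ensembles That Resist Merging

**Theorem 3.3** (lower bound)**.** *Let $k\ge1$, let $m\ge2$ be a power of two, and put $M=km^2$. In some dimension $d\le2^{15}mL$ there are $M$ binary logistic classifiers whose uniform measure $\rho$ has the following properties.*

(a) *For every $0<\varepsilon\le1/(2M^2)$ there is a finitely supported domain $\mathcal P$ with deterministic labels such that*

$$J_{\mathcal P}(\rho)\le\varepsilon\qquad\text{and}\qquad R_{\mathcal P}(\mu)\ge2^{-14}m^2\varepsilon\quad\text{for every }k\text{-merge }\mu.$$

(b) *There is $\varepsilon_0(k,m)>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the domain can be chosen so that the same conclusion holds for every $\mu$ with at most $k$ atoms anywhere in $\mathbb R^d$.*

To see the difficulty, take $k=1$ and let the members be the $d$ coordinate vectors. Let the $i$-th of $d$ equally likely inputs be misclassified whenever coordinate $i$ exceeds $1/(2d)$. For confident predictions the certificate is of order $1/d^2$. Every weight average errs on some input, so its risk is at least of order $1/d$.

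To lose a factor $d^2$ we need about $d^2$ members. These have many affine dependencies, and Radon's theorem then supplies averages that avoid every error made by only one member.

The construction therefore uses two kinds of input. An average that is spread over many groups of members errs on a constant fraction of the first kind, although each member rarely errs there. An average with small support is recognized by a linear sketch, and errs on the inputs of the second kind that belong to its support. A single sketch would cost a logarithmic factor in the dimension. We avoid this by placing the members in a hierarchy and using smaller sketches at finer levels.

### 3.3. Merges That Attain the Bound

The centerpoint theorem gives a point that lies in every convex set whose complement has $\rho$-mass below $1/(d+1)$. That point may lie outside a set whose complement is only slightly heavier, which inflates the probability of an error by a factor of order $d$. A sample from $\rho$ causes no inflation, but it does not eliminate rare errors. The next theorem interpolates between the two.

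**Theorem 3.4** (deep and dominated measures)**.** *Let $\rho$ be finitely supported in $\mathbb R^d$, let $\lambda>0$, and put*

$$\delta=\frac{4^{-\lambda}}{2(d+1)},\qquad B=6\Big(1+\frac{d+1}{\lambda}\Big).$$

*There is a finitely supported probability measure $\mu^*$ on the convex hull of the members of $\rho$ such that, for every convex $A\subseteq\mathbb R^d$,*

$$\mu^*(A^c)\le B\,\rho(A^c),\qquad\text{and}\qquad\mu^*(A^c)=0\ \text{ if }\ \rho(A^c)<\delta.\tag{2}$$

When we sample from $\mu^*$, the first property controls the bias and the second controls the variance.

**Theorem 3.5** (upper bounds)**.** *Let $\rho$ have at most $M$ members in an affine family of dimension $d$. For each inequality below there is a random $k$-merge $\hat\mu$, whose law depends only on $\rho$ and $k$, that satisfies it on every domain $\mathcal P$:*

(a) $\mathbb E R_{\mathcal P}(\hat\mu)\le60\big(1+3(d+1)/L\big)^2J_{\mathcal P}(\rho)$;

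(b) $\mathbb E R_{\mathcal P}(\hat\mu)\le\lceil M/k\rceil\,J_{\mathcal P}(\rho)$;

(c) $\mathbb E R_{\mathcal P}(\hat\mu)\le J_{\mathcal P}(\rho)+\sqrt{J_{\mathcal P}(\rho)}/k$.

Parts (b) and (c) are elementary and only select members. Combining Thms. 3.3 and 3.5 gives the main result.

**Theorem 3.6** (the price of merging)**.** *For all integers $d,M,k\ge1$ and all $0<\varepsilon\le1/2$,*

$$\mathcal E(d,M,k,\varepsilon)\asymp\varepsilon\,(1+G),\qquad G=\min\Big\{\frac{d^2}{L^2},\ \frac Mk,\ \frac{1}{k\sqrt\varepsilon}\Big\}.\tag{3}$$

**Corollary 3.7** (the value of an ensemble)**.** *Over affine families of dimension at most $d$, measures $\rho$ with at most $M$ members, and all domains,*

$$\sup\ \frac{\inf_\mu R_{\mathcal P}(\mu)}{R_{\mathcal P}(\rho)}\asymp1+\min\Big\{\frac{d^2}{L^2},\ \frac Mk\Big\}.\tag{4}$$

*This holds both when $\mu$ ranges over $k$-merges and when it ranges over all measures with at most $k$ atoms. In particular:*

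(a) *For $k=1$ the ratio is of order $\min\{d^2,M\}$.*

(b) *There is an absolute constant $\kappa_0$ such that, for $\kappa_0\le\kappa\le d^2$, the least $k$ that keeps the ratio at most $\kappa$ for all $M$ satisfies $\log_2(2k)\asymp d/\sqrt\kappa$.*

Keeping polynomially many models in place of one therefore improves the worst-case factor $d^2$ only to $d^2/\log^2d$.

### 3.4. Connection with Existing DG Theory

(a) *Target risk.* For domains with a common support and deterministic labels, Cor. 3.8 of Chu et al. states that

$$\sqrt{R_{\mathcal Q}(\rho)}\le\sqrt{J_{\mathcal P}(\rho)}+2\sqrt{2D_{JS}(\mathcal P\|\mathcal Q)}.$$

Suppose a $k$-merge replaces $\rho$ on the left. Taking $\mathcal Q=\mathcal P$ shows that the first term on the right must be multiplied by a factor of order at least $\sqrt{1+G}$. A PAC-Bayes complexity term cannot absorb this loss. The hard $\rho$ is independent of the sample, so it can serve as the prior, and then the KL divergence is zero.

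(b) *Misspecification.* Their Cor. 3.9 shows that the sum of the ensemble's square-root risks on source and target is at most the members' average. In an affine family, Thm. 3.5(a) and Lem. 3.1(c) give a single model for which this sum is $O(d)$ times the ensemble's. Cor. 3.7 with $\mathcal Q=\mathcal P$ shows that the order $d$ is attained.

(c) *Pruning.* The unpruned Jensen-Shannon loss is $\ell(t)+(1-t)\log2$, which lies between $(1-t)\log2$ and $2(1-t)\log2$. Under that loss the best member is always within a factor 2 of the ensemble. The gap in (4) therefore comes from pruning, which removes the linear term.

## 4. Method

We now compare specific merges, with proofs in Appendix B. DNA takes two means in weight space: one over dropout masks, by turning dropout off, and one over the training trajectory. Their worst cases differ greatly.

**Proposition 4.1** (plain means)**.** *In an affine family, let $\bar\theta=\mathbb E_\rho\theta$.*

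(a) *If $\rho$ is symmetric about $\bar\theta$, then $R_{\mathcal P}(\bar\theta)\le4J_{\mathcal P}(\rho)$.*

(b) *If $\rho$ is uniform on $M$ points, then $R_{\mathcal P}(\bar\theta)\le M^2J_{\mathcal P}(\rho)$.*

*Both constants are optimal, even for $d=1$.*

Part (a) covers dropout at rate $1/2$ on the inputs to the last linear layer of one fixed network. Part (b) shows that the mean over checkpoints has no guarantee in terms of $d$ alone. Algorithm 1 is the merge behind Thm. 3.5(a).

> **Algorithm 1.** Merging by deep sampling.
>
> **Input:** a measure $\rho$ with finite support $V\subset\mathbb R^d$, and a budget $k$.
>
> 1. Set $\lambda=L/3$, and take $\delta$ and $B$ from Thm. 3.4.
> 2. Solve the linear feasibility problem (2) for $\mu^*$, with $A$ ranging over the convex hulls of subsets of $V$.
> 3. Draw $\vartheta_1,\dots,\vartheta_k$ independently from $\mu^*$.
>
> **Output:** the classifier $\frac1k\sum_l\mathbf h_{\vartheta_l}$.

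### 4.1. Complexity Analysis

Prediction takes $k$ forward passes. Step 2 has exponentially many constraints, however, so Algorithm 1 proves existence and is not an efficient procedure. Two known devices are cheaper: the Radon point (Clarkson et al., 1996; Kamp et al., 2017) and the median of three.

**Proposition 4.2** (inexpensive rules)**.**

(a) *In an affine family of dimension $d$, a Radon point $\hat\theta$ of $d+2$ independent draws from $\rho$ satisfies $\mathbb ER_{\mathcal P}(\hat\theta)\le\binom{d+2}{2}J_{\mathcal P}(\rho)$.*

(b) *With two classes, predicting the median probability of three independent draws from $\rho$ gives expected risk at most $3J_{\mathcal P}(\rho)$.*

A Radon point costs $O(d^3)$ arithmetic operations and uses no data. By Cor. 3.7, once $M\ge d^2$, no method that returns a single model of the family has a better worst-case order. This includes retraining and distillation. The rule in (b) is not a mixture. It shows that the exponential cost in Cor. 3.7(b) is specific to averaging probabilities.

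## 5. Conclusion and Future Works

For affine logits, we have determined up to constants how much of the DNA certificate a mixture of $k$ weight averages can retain in the worst case. The same bounds show that the largest advantage of an ensemble over all single models is of order $d^2$. Three questions remain. (a) For unrestricted parameter vectors, we determine the worst ratio but not its dependence on $\varepsilon$. (b) We do not know whether Thm. 3.5(a) can be attained in time polynomial in $d$, $M$ and $k$. (c) It would be useful to find conditions on a training trajectory that exclude the hard ensembles.

## A. Proofs for Section 3

We use the minimax theorem for finite games and two facts from convexity.

- *Helly's theorem:* a finite family of convex sets in $\mathbb R^d$ has a common point if every subfamily of at most $d+1$ sets has one.
- *The Minkowski-Weyl theorem:* a finitely generated convex cone is the solution set of finitely many homogeneous linear inequalities.

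We write $[n]=\{1,\dots,n\}$.

### A.1. Proof of Lemma 3.1

Let $\psi(u)=(1-u)\log(1-u)=-u+\sum_{n\ge2}\frac{u^n}{n(n-1)}$. Then

$$\ell(1-u)=\psi(u)-2\psi(u/2)=\sum_{n\ge2}c_nu^n,\qquad c_n=\frac{1-2^{1-n}}{n(n-1)}>0.$$

Here $c_2=1/4$ and $\sum_nc_n=\ell(0)=\log2$, which gives (a).

The series shows that $\ell$ is continuous and decreasing. Since $-\log h_\theta^*(z)$ is convex in $\theta$, part (b) follows.

The function $\sqrt{\ell(1-u)}$ is the $\ell_2$ norm of the nonnegative convex functions $\sqrt{c_n}\,u^{n/2}$, so it is convex. Jensen's inequality gives $R_{\mathcal P}(\rho)\le J_{\mathcal P}(\rho)$. Applying both halves of (a),

$$(\mathbb E_\rho g_z)^2\le(\log2)\,(1-\mathbb E_\rho h^*_\theta)^2\le(4\log2)\,\ell(\mathbb E_\rho h_\theta^*).$$

Integrating over $z$ completes (c). ∎

### A.2. Proof of Theorem 3.3

We start with a standard hashing lemma. Given maps $f_1,\dots,f_T$ on $[n]$ and a set $S\subseteq[n]$, call $(c,t)\in S\times[T]$ *isolated in $S$* if $f_t(c')\ne f_t(c)$ for all $c'\in S\setminus\{c\}$.

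**Lemma A.1.** *Let $n\ge s\ge1$ be integers and $T=4\lceil\log_2(12n/s)\rceil$. There are maps $f_1,\dots,f_T:[n]\to[32s]$ such that:*

(i) *every $S\subseteq[n]$ with $|S|\le s$ has at least $|S|T/2$ isolated pairs;*

(ii) $\frac1T\sum_t\sum_\beta\big(|f_t^{-1}(\beta)|/n\big)^2\le4/s$.

*Proof.* Choose all values independently and uniformly. Fix $S$ of size $i\in[s]$, and reveal the $iT$ values $f_t(c)$, $c\in S$, one at a time. Call a value a *repeat* if it equals an earlier value with the same $t$. Given the past, a repeat has probability at most $i/(32s)$.

The number of non-isolated pairs is at most twice the number of repeats. So (i) fails for $S$ with probability at most

$$\binom{iT}{iT/4}\Big(\frac{i}{32s}\Big)^{iT/4}\le\Big(\frac i{2s}\Big)^{iT/4}\le\Big(\frac is\,2^{-T/4}\Big)^i\le\Big(\frac{i}{12n}\Big)^i.$$

There are at most $(en/i)^i$ sets of size $i$. Hence (i) fails with probability at most $\sum_{i\ge1}(e/12)^i<1/3$.

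The left side of (ii) has mean at most $1/n+1/(32s)\le2/s$. By Markov's inequality, (ii) fails with probability at most $1/2$. Some choice of maps therefore satisfies both. ∎

**Step 1: the members.** Write $m=2^H$. For $0\le j\le H$, divide $[M]$ into $n_j=km2^j$ equal *cells* by setting $c_j(i)=\lceil i/2^{H-j}\rceil$. Each cell of level $j-1$ is the union of two cells of level $j$. Define the integers

$$a_j=2^{\lfloor\min(j,H-j)/2\rfloor},\qquad r_j=a_j2^{H-j},\qquad s_0=m,\qquad s_j=2r_{j-1}\quad(j\ge1).$$

They satisfy

$$r_0=m,\quad r_H=1,\quad m2^{-j}\le r_j\le m2^{-j/2},\quad s_j\le n_j,\quad\sum_j\frac1{a_j}\le8.\tag{5}$$

Apply Lem. A.1 to $(n_j,s_j)$ to obtain maps $f_{j,t}$ for $t\in[T_j]$. The vector $\theta_i$, $i\in[M]$, has one block of coordinates for each triple $(j,t,\beta)$ with $t\in[T_j]$ and $\beta\in[32s_j]$. This block is

$$\begin{cases}\mathbb 1\{f_{0,t}(c_0(i))=\beta\}\in\mathbb R,&j=0,\\[2pt]\mathbb 1\{f_{j,t}(c_j(i))=\beta\}\cdot\big(1,\ c_j(i),\ c_j(i)^2\big)\in\mathbb R^3,&j\ge1.\end{cases}$$

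We have $T_0\le4(L+4)\le20L$. For $j\ge1$, (5) gives $n_j/s_j\le k4^{j-1}$, so $T_j\le4L(2j+3)$. It also gives $s_j\le2m2^{-(j-1)/2}$. The dimension is therefore

$$d=32mT_0+\sum_{j=1}^H96s_jT_j\le640mL+768mL\sum_{j\ge1}(2j+3)2^{-(j-1)/2}\le2^{15}mL,$$

because the last series is less than 34.

**Step 2: the tests.** A *test* is a linear functional $\phi$ on $\mathbb R^d$ with a weight $w_\phi\ge0$. We use three kinds.

- *Bucket tests* are the $N=32mT_0$ coordinates of level 0. Each has weight $64/N$.
- *Cell tests* are indexed by $1\le j\le H$, $t\in[T_j]$ and $c\in[n_j]$. Let $(y_0,y_1,y_2)$ be block $(j,t,f_{j,t}(c))$ of $\theta$. Then
 $$\phi_{j,t,c}(\theta)=(1-c^2)y_0+2cy_1-y_2,$$
 and the weight is $k/(r_jT_j)$.
- *Cone tests* are finitely many functionals whose inequalities $\phi(\theta)\le0$ define the cone generated by $\theta_1,\dots,\theta_M$. Each has weight $k$. They enter the domain only in part (b).

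On the members,

$$\phi_{j,t,c}(\theta_i)=\mathbb 1\{f_{j,t}(c_j(i))=f_{j,t}(c)\}\,\big(1-(c_j(i)-c)^2\big).\tag{6}$$

This equals 1 if $c_j(i)=c$, and is at most 0 otherwise. So every test takes its values on the members in $\{1\}\cup(-\infty,0]$.

Let $p_\phi$ be the fraction of members with $\phi(\theta_i)=1$. It is $1/n_j$ for a cell test of level $j$, and 0 for a cone test. Using Lem. A.1(ii) for the bucket tests, and $r_jn_j=a_jkm^2$ for the cell tests,

$$\sum_\phi w_\phi p_\phi^2\le\frac{64}{32m}\cdot\frac4m+\sum_{j=1}^H\frac{k}{r_jn_j}\le\frac{16}{m^2}.\tag{7}$$

Since $m\ge2$, the bucket and cell tests have total weight

$$64+\sum_{j=1}^H\frac{kn_j}{r_j}\le64+k^2\sum_{j=1}^H4^j\le18k^2m^2.\tag{8}$$

**Step 3: a dichotomy.** For $\gamma\ge0$, call $\theta$ *$\gamma$-dense* if at least $N/64$ bucket tests have $\phi(\theta)>\gamma$. Call it *$\gamma$-exposed* if the cell and cone tests with $\phi(\theta)>\gamma$ have total weight at least $k/2$.

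We claim that every $\theta\ne0$ is 0-dense or 0-exposed. If $\theta$ is outside the cone, a cone test exposes it. Otherwise write $\theta=\sum_i\nu_i\theta_i$ with $\nu\ge0$ and $\nu\ne0$, and put $S_j=\{c_j(i):\nu_i>0\}$. Let $j$ be the least level with $|S_j|\ge r_j$. Such a level exists because $r_H=1$.

Suppose $j=0$. Apply Lem. A.1(i) to a subset of $S_0$ of size $m$. Its isolated pairs give at least $mT_0/2=N/64$ distinct level-0 coordinates. Each is positive at $\theta$, since all members are nonnegative at level 0. So $\theta$ is 0-dense.

Suppose $j\ge1$. Then

$$r_j\le|S_j|\le2|S_{j-1}|<2r_{j-1}=s_j,$$

so $S_j$ has at least $r_jT_j/2$ isolated pairs $(c,t)$. For each of them, (6) gives

$$\phi_{j,t,c}(\theta)=\sum_{i:\,c_j(i)=c}\nu_i>0.$$

These tests have total weight at least $k/2$, so $\theta$ is 0-exposed. This proves the claim.

**Step 4: strict margins.** The unit vectors that are $\gamma$-dense or $\gamma$-exposed form an open subset of the sphere. These subsets increase as $\gamma\downarrow0$, and by Step 3 they cover the sphere. By compactness, one value $\gamma>0$ works for all unit vectors.

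Let $\iota(\theta)$ be the sum of the level-0 coordinates with $t=1$, so that $\iota(\theta_i)=1$ for all $i$. Choose $\tau\in(0,1)$ with $\tau|\iota(\theta)|\le\gamma\|\theta\|$ for all $\theta$. Put $\tilde\phi=\phi-\tau\iota$, and say that $\theta$ *fails* $\phi$ if $\tilde\phi(\theta)\ge0$. On the members,

$$\tilde\phi(\theta_i)>0\ \text{ if }\phi(\theta_i)=1,\qquad\tilde\phi(\theta_i)<0\ \text{ otherwise}.\tag{9}$$

A vector with $\phi(\theta)>\gamma\|\theta\|$ fails $\phi$, and the zero vector fails every test. Hence every $\theta\in\mathbb R^d$ satisfies at least one of the following:

- **(D)** it fails at least $N/64$ bucket tests;
- **(E)** it fails cell and cone tests of total weight at least $k/2$.

A point of the members' convex hull is nonzero, and no cone test is positive on it. For such points the dichotomy holds with the cone tests deleted.

**Step 5: the domain.** Put $W=12/(m^2\varepsilon)$. For part (a), delete the cone tests. Then $W\ge24k^2m^2$, which exceeds the total weight by (8). For part (b), keep the cone tests, and choose $\varepsilon_0$ so that $W$ is at least the total weight. In both cases add the test $\phi=0$, with the weight that brings the total to $W$. This preserves (7) and (9).

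Given numbers $\Gamma_\phi>0$, define inputs $x_\phi\in\mathbb R^d$ by $\langle\theta,x_\phi\rangle=-\Gamma_\phi\tilde\phi(\theta)$. They are nonzero by (9). Let $\mathcal P$ put mass $w_\phi/(2W)$ on each of $(x_\phi,+1)$ and $(-x_\phi,-1)$. On both examples,

$$h_\theta^*=\frac1{1+\exp(\Gamma_\phi\tilde\phi(\theta))}.$$

As $\min_\phi\Gamma_\phi\to\infty$, equations (1), (9) and (7) give

$$J_{\mathcal P}(\rho)\longrightarrow\frac{\log2}{W}\sum_\phi w_\phi p_\phi^2\le\frac{16\log2}{12}\,\varepsilon<\varepsilon.$$

Fix the $\Gamma_\phi$ large enough that $J_{\mathcal P}(\rho)\le\varepsilon$, and such that the norms $\|x_\phi\|$ are distinct. Then all inputs are distinct, so the labels are deterministic.

**Step 6: the risk of a mixture.** Let $\mu$ put masses $\alpha_1,\dots,\alpha_k$ on $\vartheta_1,\dots,\vartheta_k$. In part (a) these points lie in the members' convex hull. Let $q_\phi$ be the mass of the atoms that fail $\phi$.

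A failing atom has $h^*\le1/2$ on the two examples of $\phi$. So the mixture has correct-class probability at most $1-q_\phi/2$ there, and Lem. 3.1(a) gives

$$R_{\mathcal P}(\mu)\ge\frac1{16W}\sum_\phi w_\phi q_\phi^2.$$

Let $\alpha$ be the mass of the atoms that satisfy (D). The mean of $q_\phi$ over the bucket tests is at least $\alpha/64$. By Jensen's inequality, these tests contribute at least $64(\alpha/64)^2=\alpha^2/64$ to the sum.

The remaining atoms satisfy (E). Since $q_\phi^2\ge\sum_{l:\,\vartheta_l\text{ fails }\phi}\alpha_l^2$, the cell and cone tests contribute at least

$$\frac k2\sum_{l:\,\vartheta_l\text{ violates (D)}}\alpha_l^2\ \ge\ \frac{(1-\alpha)^2}{2},$$

by the Cauchy-Schwarz inequality. Finally, $\alpha^2/64+(1-\alpha)^2/2\ge1/66$ for every $\alpha$. Therefore

$$R_{\mathcal P}(\mu)\ge\frac1{16\cdot66\,W}=\frac{m^2\varepsilon}{12672}\ge2^{-14}m^2\varepsilon.\qquad∎$$

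### A.3. Proof of Theorem 3.4

Put $D=d+1$. Let $V$ be the support of $\rho$, and let $\mathcal A$ be the finite family of convex hulls of subsets of $V$. Any convex set $A$ contains $\operatorname{conv}(A\cap V)$ and has the same $\rho$-mass. So it suffices to prove (2) for $A\in\mathcal A$. Define

$$K=\bigcap\{A\in\mathcal A:\rho(A^c)<\delta\}.$$

This is a compact convex subset of $\operatorname{conv}V$. Every measure on $K$ has the second property in (2).

**Step 1: every convex set $E$ with $\rho(E)\ge D\delta$ meets $K$.** Consider the sets $E\cap A$, where $A$ ranges over the sets defining $K$. Any $D$ or fewer of them intersect in a set of mass greater than $\rho(E)-D\delta\ge0$. Helly's theorem gives a common point. Since $D\delta<1$, this also shows that $K\ne\emptyset$.

**Step 2: some point of $K$ violates few constraints.** Let $w$ be any distribution on $\mathcal A$, and put

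$$p=\mathbb E_{A\sim w}\,\rho(A^c),\qquad\xi=\min_{\theta\in K}\ \Pr_{A\sim w}(\theta\notin A).$$

The minimum is over finitely many values. We show that $\xi\le Bp$.

If $p=0$, every set in the support of $w$ contains $K$, so $\xi=0$. If $p>\min\{1/2,\lambda/(2D)\}$, then $Bp\ge1\ge\xi$. In the remaining case, $q=\lfloor\lambda/(2Dp)\rfloor$ is at least 1, and

$$\frac{\lambda}{4p}\le Dq\le\frac{\lambda}{2p}.\tag{10}$$

Let $E_1,\dots,E_{2D}$ be independent random sets, each the intersection of $q$ independent draws from $w$. Put $E=\bigcap_iE_i$ and $\Pi=\Pr(K\cap E\ne\emptyset)$. We bound $\Pi$ from both sides.

By Jensen's inequality, the bound $1-p\ge4^{-p}$ on $[0,1/2]$, and (10),

$$\mathbb E\,\rho(E)=\mathbb E_{\theta\sim\rho}\Big[\Pr_{A\sim w}(\theta\in A)^{2Dq}\Big]\ge(1-p)^{2Dq}\ge4^{-\lambda}.$$

Step 1 gives $\mathbb E\,\rho(E)\le\Pi+D\delta$. Since $D\delta=4^{-\lambda}/2$,

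$$\Pi\ge\tfrac12\,4^{-\lambda}.\tag{11}$$

For $I\subset[2D]$ with $|I|=D$, let $\theta_I$ be the unique point of least Euclidean norm in $K\cap\bigcap_{i\in I}E_i$, whenever this set is nonempty. Suppose that $K\cap E$ is nonempty, and let $\theta^*$ be its point of least norm. The $2D$ convex sets

$$K\cap E_i\cap\{\theta:\|\theta\|<\|\theta^*\|\}$$

have no common point. By Helly's theorem, some $D$ of them, indexed by a set $I$, have none. For this $I$ we get $\theta_I=\theta^*$, so $\theta_I$ lies in all $Dq$ draws that make up the sets $E_i$ with $i\notin I$.

For a fixed $I$, those draws are independent of the sets that determine $\theta_I$. Since $\theta_I\in K$, each draw contains it with conditional probability at most $1-\xi$. A union bound over $I$ gives

$$\Pi\le\binom{2D}{D}(1-\xi)^{Dq}\le\tfrac12\,4^De^{-\xi Dq}.\tag{12}$$

Together, (11) and (12) give $\xi Dq\le(D+\lambda)\log4$. By (10),

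$$\xi\le(4\log4)\Big(1+\frac D\lambda\Big)p\le Bp.$$

**Step 3: duality.** Consider the game in which the minimizer chooses $\theta\in K$, the maximizer chooses $A\in\mathcal A$, and the payoff is $\mathbb 1\{\theta\notin A\}-B\rho(A^c)$. The points of $K$ have finitely many membership patterns, so the game is finite. By Step 2 and the minimax theorem, its value is at most 0. An optimal mixed strategy of the minimizer is the required $\mu^*$. ∎

### A.4. Proof of Theorem 3.5

By Lem. 3.1(c), it suffices to bound $\mathbb EJ_{\mathcal P}(\hat\mu)$. If $\hat\mu$ is the empirical measure of $k$ independent draws from a measure $\nu$, then

$$\mathbb E\big[(\mathbb E_{\hat\mu}g_z)^2\big]\le(\mathbb E_\nu g_z)^2+\frac1k\,\mathbb E_\nu g_z^2.\tag{13}$$

(a) Take $\nu=\mu^*$ from Thm. 3.4 with $\lambda=L/3$. Fix $z$ and put $u=\mathbb E_\rho g_z$. By Lem. 3.1(b), we may apply (2) to the sublevel sets of $g_z$. The first property gives

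$$\mathbb E_{\mu^*}g_z=\int_0^\infty\mu^*(g_z>\tau)\,d\tau\le Bu.$$

For $\tau>u/\delta$, Markov's inequality gives $\rho(g_z>\tau)<\delta$, so $\mu^*(g_z>\tau)=0$. Hence $g_z\le u/\delta$ on the support of $\mu^*$, and $\mathbb E_{\mu^*}g_z^2\le Bu^2/\delta$.

Using $d+1\le B\lambda/6$, $\lambda\le2^\lambda$ and $8^\lambda=2k$,

$$\frac1\delta=2(d+1)4^\lambda\le\frac{B\lambda4^\lambda}{3}\le\frac{2kB}{3}.$$

The right side of (13) is therefore at most $\frac53B^2u^2=60(1+3(d+1)/L)^2u^2$. Integrating over $z$ proves (a).

(b) Divide the members into at most $\lceil M/k\rceil$ nonempty groups of size at most $k$. Let $\beta_l$ be the mass of group $l$, and let $\rho_l$ be $\rho$ conditioned on that group. Since $g_z\ge0$, expanding the square in (1) gives

$$J_{\mathcal P}(\rho)\ge\sum_l\beta_l^2J_{\mathcal P}(\rho_l).$$

Choose $\hat\mu=\rho_l$ with probability proportional to $\beta_l^2$. The claim follows from $\sum_l\beta_l^2\ge1/\lceil M/k\rceil$.

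(c) Take $\nu=\rho$ in (13). Since $g_z\le1$, we have $\mathbb E_{\mathcal P}\mathbb E_\rho g_z^2\le\mathbb E_{\mathcal P}\mathbb E_\rho g_z\le\sqrt{J_{\mathcal P}(\rho)}$. ∎

### A.5. Proofs of Theorem 3.6 and Corollary 3.7

*Proof of Thm. 3.6.* We have

$$60\big(1+3(d+1)/L\big)^2\le60(1+6d/L)^2\le2220\,(1+d^2/L^2).$$

The best of the three bounds in Thm. 3.5 therefore gives $\mathcal E\le2220\,\varepsilon(1+G)$.

For the lower bound, take one member whose loss on a one-point domain is exactly $\varepsilon$. This is possible because $\varepsilon<\log2$. It shows that $\mathcal E\ge\varepsilon$, which settles the case $G<2^{32}$.

If $G\ge2^{32}$, let $m$ be the power of two with $2^{-16}\sqrt G<m\le2^{-15}\sqrt G$. Then $m\ge2$, and the three terms of $G$ give

$$2^{15}mL\le d,\qquad km^2\le M,\qquad\varepsilon\le\frac{1}{2(km^2)^2}.$$

Thm. 3.3(a) yields $\mathcal E\ge2^{-14}m^2\varepsilon\ge2^{-47}\varepsilon(1+G)$. ∎

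*Proof of Cor. 3.7.* Put $G'=\min\{d^2/L^2,M/k\}$. It suffices to prove the upper bound for merges and the lower bound for arbitrary atoms. The upper bound follows from Thm. 3.5(a,b) and Lem. 3.1(c).

A family whose logits do not depend on $\theta$ has ratio 1, which settles $G'<2^{32}$. Otherwise choose $m$ as above with $G'$ in place of $G$, and apply Thm. 3.3(b). Since $0<R_{\mathcal P}(\rho)\le\varepsilon$, the ratio is at least $2^{-46}G'$. This proves (4), and (a) is the case $k=1$.

For (b), the supremum of (4) over $M$ lies between $C_1(1+d^2/L^2)$ and $C_2(1+d^2/L^2)$, for absolute constants $C_1,C_2>0$. A ratio of at most $\kappa$ thus requires $L\ge d\sqrt{C_1/\kappa}$. If $\kappa\ge\kappa_0:=2C_2$, then $L=\lceil d\sqrt{2C_2/\kappa}\rceil$ suffices, and it corresponds to the integer $k=2^{L-1}$. This $L$ is $O(d/\sqrt\kappa)$ because $\kappa\le d^2$. ∎

## B. Proofs for Section 4

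By Lem. 3.1(b), the value of $g_z$ at a convex combination of points is at most its largest value at those points.

*Proof of Prop. 4.1.* For (a), every $\theta$ satisfies $g_z(\bar\theta)\le g_z(\theta)+g_z(2\bar\theta-\theta)$. Averaging over the symmetric measure $\rho$ gives $g_z(\bar\theta)\le2\mathbb E_\rho g_z$. For (b), $g_z(\bar\theta)\le\max_ig_z(\theta_i)\le M\,\mathbb E_\rho g_z$. In both cases, square and integrate over $z$.

For optimality, take one-dimensional logistic classifiers with $\theta_i=i$ for $i<M$ and $\theta_M=-M^2$. Their mean is negative. Let $\mathcal P$ be concentrated on $(\Gamma,+1)$. As $\Gamma\to\infty$, we have $R_{\mathcal P}(\bar\theta)\to\log2$ and $J_{\mathcal P}(\rho)\to(\log2)/M^2$. For $M=2$ this measure is symmetric, so the example also covers (a). ∎

*Proof of Prop. 4.2.* Let $g_1,\dots,g_n$ be the values of $g_z$ at $n\ge2$ independent draws from $\rho$, and let $g_{(2)}$ be the second largest. Then $g_{(2)}^2\le\sum_{i<j}g_ig_j$, so

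$$\mathbb E\,g_{(2)}^2\le\binom n2(\mathbb E_\rho g_z)^2.$$

By Radon's theorem, any $d+2$ points of $\mathbb R^d$ can be split into two groups whose convex hulls meet. A Radon point $\hat\theta$ is a point common to both hulls. Each group contains a draw with $g_i\ge g_z(\hat\theta)$, so $g_z(\hat\theta)\le g_{(2)}$. Integrating over $z$ proves (a).

With two classes and $n=3$, the median prediction has square-root loss exactly $g_{(2)}$, whichever label is correct. This proves (b). ∎
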